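\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{{\intercal}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vv}{\bm{v}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Escaping Degeneracy Along a Prescribed Edge\\ is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a degenerate vertex of a linear program, the Simplex method may have to change its basis several times before it can move along a given improving edge. Black, Kafer and Sanit\`a showed that linearly many degenerate pivots suffice when the basis and the edge lie on a common shadow, and that some edges cannot be reached at all. We ask whether every edge that can be reached can be reached quickly.

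The answer is no. We construct linear programs with $m$ inequalities in which an edge leading straight to the optimum can be reached from the initial basis, but only after $2^{\Omega(m)}$ degenerate Simplex pivots, whatever the pivot rule. We also prove that deciding whether an edge can be reached is PSPACE-complete. Both results hold for irredundant descriptions and generic objective functions. Without these two restrictions, they hold for the steepest edge of a 0/1 polytope.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear program (LP) asks for the maximum of a linear function over a polyhedron, and the Simplex method \cite{Dan51} is the classical way to compute it. The method maintains a \emph{basis}, a set of tight inequalities that determines the current vertex. In a \emph{Simplex pivot} it releases one of them, obtaining a direction in which the objective increases, and replaces it by an inequality that blocks this direction. If the new inequality was already tight, the vertex does not move and the pivot is \emph{degenerate}.

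The method is usually pictured as a walk along improving edges, with the pivot rule choosing the next edge. Under degeneracy this choice is indirect. A vertex can have exponentially many edges, a basis displays only a few of them, and any other edge must first be brought into view by degenerate Simplex pivots. This is why a short monotone path on a polytope does not automatically give a short run of the Simplex method.

Several recent papers study this gap. Kukharenko and Sanit\`a \cite{KS24} proved that linearly many degenerate pivots always suffice to leave a non-optimal vertex along \emph{some} edge. Black, Kafer and Sanit\`a \cite{BKS26} obtained a linear bound for a \emph{prescribed} edge, provided that it is the shadow edge of a shadow containing the current basis. For 0/1-LPs, their theorem shows that the steepest edge, studied in \cite{DKS22,BDKS25}, can be reached quickly from the coordinate basis. They also gave a basis from which the steepest edge cannot be reached at all. Sanit\`a \cite{San26} then showed that cubically many Simplex pivots solve a 0/1-LP from any basis, by an argument that gives up on prescribing the edges.

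In these results a prescribed edge is either a linear number of pivots away or out of reach. One might hope that this is a dichotomy, at least with a polynomial in place of the linear bound, and that some extension of the shadow condition tells the two cases apart. There is some reason for this hope. A degenerate pivot may bring in \emph{any} tight inequality that blocks its direction, and this is the kind of freedom that Fukuda and Terlaky \cite{FT00} use to reach a terminal basis with linearly many admissible pivots. We therefore ask: \emph{which edges can the Simplex method reach from a given basis, and how long can it take to reach them?}

\medskip\noindent
\emph{Our results.}
We show that there is no such dichotomy (Theorem~\ref{thm:main} in Section~\ref{sec:main}). In an LP with $m$ inequalities, the \emph{shortest} sequence of degenerate Simplex pivots that makes an edge available can have length $2^{\Omega(m)}$. The bound is unconditional and applies to all pivot rules, including rules with unlimited computing power. As there are fewer than $2^m$ bases, it is optimal up to the constant in the exponent. Moreover, deciding whether an edge can be reached is PSPACE-complete. Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, no criterion with short, efficiently checkable certificates characterizes the reachable edges.

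These instances have no redundant inequality, and their objective can be perturbed freely within an open set. The prescribed edge is a shadow edge and ends at the optimum. Thus the only hypothesis of the theorem of \cite{BKS26} that fails is that the basis, and not just its vertex, lies on the shadow. It follows from the construction that the least number of non-degenerate pivots needed to solve an LP is PSPACE-hard to approximate within a factor $m/2$ (Corollary~\ref{cor:tradeoff}). Finally, we obtain the exponential bound and PSPACE-completeness for the steepest edge of a 0/1-LP (Theorem~\ref{thm:01} in Section~\ref{sec:01}). That construction does use redundant inequalities and a non-generic objective.

Earlier hardness results for the Simplex method are of two kinds. The first kind concerns the path of one fixed rule. Adler, Papadimitriou and Rubinstein \cite{APR14} proved PSPACE-completeness for a specially designed rule. For Dantzig's rule, Disser and Skutella \cite{DS19} proved NP-hardness and Fearnley and Savani \cite{FS15} proved PSPACE-completeness. The second kind shows that shortest monotone paths or pivot sequences are NP-hard to find or to approximate \cite{DKS22,CS22,BS26}. As in \cite{APR14}, we encode a computation as a walk on the vertices of a cube. There the pivot rule performs the computation. Here the inequalities must enforce it against every possible choice of pivots.

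\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and setting}
We work with rational LPs
\begin{equation}\label{lp}
\max\{\vc^\T\vx : A\vx\le\bm b,\ \vx\in\R^d\}
\end{equation}
with $m$ inequalities, whose feasible region $P$ is a polytope. We speak of a \emph{0/1-LP} if all vertices of $P$ lie in $\{0,1\}^d$. We write $[k]=\{1,\dots,k\}$, and denote by $\vx(i)$ the $i$-th entry of $\vx$ and by $A_i$ the $i$-th row of $A$.

\paragraph{Bases, pivots, reachable edges}
A \emph{basis} is a set $B$ of $d$ inequalities with linearly independent rows that are all tight at a point $\vx^B\in P$. The \emph{pivot-direction releasing} $i\in B$ is the vector $\vz$, unique up to positive scaling, with $A_i\vz<0$ and $A_j\vz=0$ for $j\in B\setminus\{i\}$. It is \emph{improving} if $\vc^\T\vz>0$. If $\vz$ is improving, and $j$ is tight at $\vx^B$ with $A_j\vz>0$, then passing to $(B\setminus\{i\})\cup\{j\}$ is a \emph{degenerate Simplex pivot}, in which $j$ \emph{enters}. If there is no such $j$, then $\vz$ is the direction of an edge of $P$ and the pivot along it is non-degenerate. An edge-direction is \emph{available} at $B$ if it is a pivot-direction at $B$. These conventions agree with \cite{BKS26}.

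\begin{defn}
Let $B$ be a basis and $\vs$ an improving edge-direction at $\vx^B$. We denote by $\dist(B,\vs)$ the least number of degenerate Simplex pivots leading from $B$ to a basis at which $\vs$ is available, and set $\dist(B,\vs)=\infty$ if there is no such sequence. \textsc{Edge Reachability} is the problem of deciding, given the LP, $B$ and $\vs$, whether $\dist(B,\vs)<\infty$.
\end{defn}

\paragraph{Shadow edges and steepest edges}
Let $\vv\in\R^d$ satisfy $\vv^\T\vz>0$ for all edge-directions $\vz$ at a non-optimal vertex. In the terminology of \cite{BKS26}, the vertex is then \emph{on the $(\vv,\vc)$-shadow}, and its \emph{shadow edge} is the edge-direction with the largest ratio $\vc^\T\vz/\vv^\T\vz$. The \emph{steepest edge} is the one with the largest ratio $\vc^\T\vz/\|\vz\|_1$. For generic $\vc$, the main theorem of \cite{BKS26} gives $\dist(B,\vs)\le d-1$ for the shadow edge $\vs$ if the basis $B$ is on the shadow too. The latter means that $\vv^\T\vz>0$ whenever $\vc^\T\vz>0$ and $A_i\vz\le0$ for all $i\in B$.

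\paragraph{Pivots at the apex of a cone}
Our degenerate vertices are apexes of cones over polytopes, in the spirit of \cite{Meg86}. A \emph{system} $\cF$ is a finite family of affine functions on $\R^n$, and a member $f$ stands for the inequality $f\ge0$. The homogenization of $f(\vx)=\bm a^\T\vx+a_0$ is $\hat f(\vx,t)=\bm a^\T\vx+a_0t$. An LP is \emph{built on} $\cF$ if it maximizes $t$ subject to $\hat f(\vx,t)\ge0$ for $f\in\cF$ and to further inequalities that are strict at the origin. Its bases at the origin are the sets of $n+1$ members with linearly independent homogenizations.

Call a set $F$ of $n$ members \emph{regular} if they have a unique common zero $\vx_F$. Adding to a regular set $F$ a member that is nonzero at $\vx_F$ gives a basis.

\begin{lem}\label{lem:apex}
Let $B$ be a basis at the origin of an LP built on $\cF$, let $f\in B$, and let $F=B\setminus\{f\}$. The pivot-direction releasing $f$ has $t\ne0$ if and only if $F$ is regular. It is improving if and only if $F$ is regular and $f(\vx_F)>0$. In that case it equals $(\vx_F,1)$, and the members that can enter in a degenerate pivot are those that are negative at $\vx_F$.
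\end{lem}
\begin{proof}
The homogenizations of the members of $F$ vanish simultaneously exactly on a line through the origin. This line meets the hyperplane $t=1$ in one point or in none, and $F$ is regular precisely in the first case. The rest follows from the definitions and $\hat f(\vx,1)=f(\vx)$.
\end{proof}

\section{Degenerate pivots can be forced to run a computation}\label{sec:main}

The goal of this section is the following theorem.

\begin{thm}\label{thm:main}
The following statements hold.
\begin{enumerate}[(a)]
\item For every $N\ge2$ there are an LP with $O(N)$ variables and inequalities, a basis $B$, and an improving edge-direction $\vs$ at $\vx^B$ with $2^N\le\dist(B,\vs)<\infty$.
\item \textsc{Edge Reachability} is PSPACE-complete.
\end{enumerate}
Both statements remain true for instances with the following properties:
\begin{enumerate}[(i)]
\item $P$ is full-dimensional and no inequality is redundant;
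\item for some $\vv$, the vertex $\vx^B$ is on the $(\vv,\vc)$-shadow, $\vs$ is its shadow edge, and this edge ends at the unique optimum;
\item property (ii) and the value of $\dist(B,\vs)$ are unchanged if $\vc$ is replaced by any vector in some open neighborhood of $\vc$.
\end{enumerate}
\end{thm}

The idea is as follows. We write a reversible computation as a long walk on the vertices of $[0,1]^n$ that uses few types of steps. For each type we add one hyperplane, which barely cuts off the edges of the cube on which a step of that type is taken. Only $n+2$ hyperplanes then pass near a given vertex of the walk. We arrange that whenever $n$ of them determine a point, this point is again near the vertex, with a single exception that lies near the next vertex. So the pivots can follow the walk, but they can neither leave it nor skip ahead.

\paragraph{Part I: Reversible circuits}
A \emph{Toffoli gate} \cite{Tof80} acts on three distinct bits of a string, adding the product of two of them to the third, its \emph{target}, modulo $2$. A \emph{circuit} $C$ is a sequence of such gates $G_0,\dots,G_{M-1}$, and it computes a permutation of the strings. We assume that $M\ge2$ and that each bit occurs in some gate, which can be arranged by appending pairs of equal gates. For strings $a,a^*$, let $\lambda(C,a,a^*)$ be the least $\lambda\ge0$ with $C^\lambda(a)=a^*$, or $\infty$ if there is none.

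The next lemma is not new. Part (b) rests on the Euler tour idea of Lange, McKenzie and Tapp \cite{LMT00}; see also \cite{Epp23}. We include a proof of the form we need.

\begin{lem}\label{lem:circuits}
(a) For every $N\ge2$ there are a circuit $C$ with $O(N)$ gates and strings $a,a^*$ with $\lambda(C,a,a^*)=2^N-1$. (b) Deciding whether $\lambda(C,a,a^*)<\infty$ is PSPACE-hard.
\end{lem}
\begin{proof}
(a) Take counter bits $b_1,\dots,b_N$, carry bits $y_1=1$ and $y_2=\dots=y_N=0$, and a bit $o=1$. For $j=1,\dots,N-1$, add $y_jb_j$ to $y_{j+1}$. Then, for $j=N,\dots,1$, add $y_jo$ to $b_j$ and, if $j>1$, add $y_{j-1}b_{j-1}$ to $y_j$. This increments the counter modulo $2^N$ and restores all other bits. Let $a$ and $a^*$ have counter values $0$ and $2^N-1$.

(b) Fix a polynomial-space machine and an input, and equip the machine with a step counter. In polynomial time we obtain a Boolean circuit for a map $\Phi:\{0,1\}^N\to\{0,1\}^N$ whose only cycles are fixed points, a string $a_0$, and a fixed point $a_0^*$, such that the input is accepted if and only if iterating $\Phi$ takes $a_0$ to $a_0^*$. The graph joining each non-fixed $x$ to $\Phi(x)$ is a forest with one fixed point in each component. So the input is accepted if and only if $a_0$ and $a_0^*$ lie in the same component.

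Let $\Psi$ act on pairs $(x,y)$ of strings by first incrementing $y$ modulo $2^N$, and then swapping the two strings if they are adjacent in the forest. The increment has the cycles $\{x\}\times\{0,1\}^N$. The swap is a product of disjoint transpositions $(x,y)\leftrightarrow(y,x)$, one for each edge. Composing a permutation with a transposition of elements from two different cycles merges these cycles. Adding the edges of the forest one at a time, we see that the cycles of $\Psi$ are the sets $W\times\{0,1\}^N$ with $W$ a component. Hence the input is accepted if and only if $(a_0^*,0)$ is in the orbit of $(a_0,0)$.

It remains to compute $\Psi$ by Toffoli gates, using auxiliary bits that return to fixed initial values. The increment is given by (a). By Bennett's technique \cite{Ben73}, polynomially many gates add the adjacency predicate to a flag bit and restore all other bits. We do this, swap $x$ and $y$ conditioned on the flag (three gates per position), and do it again. Adjacency is symmetric, so the flag is restored.
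\end{proof}

\paragraph{Part II: From circuits to tracks}
We now isolate the properties of the walk that the geometric argument needs. The \emph{bounds} are the $2n$ functions $\vx(i)$ and $1-\vx(i)$ on $\R^n$.

\begin{defn}
A \emph{track} consists of a set $\Sigma\subseteq\{0,1\}^n$, a permutation $\pi$ of $\Sigma$, an integer $\Lambda\ge5$, and a finite set of \emph{rules}. Each rule $r$ comes with a coordinate $k_r$, one of the two bounds $\xi_r$ of that coordinate, and a rational affine function $g_r$. We denote by $\gamma_{r,i}$ the coefficient of $\vx(i)$ in $g_r$. Each $\sigma\in\Sigma$ is assigned an \emph{outgoing} rule $\sigma^+$, and its \emph{incoming} rule is $\sigma^-=(\pi^{-1}\sigma)^+$. For all $\sigma\in\Sigma$ and all rules $r$ we require:
\begin{enumerate}[(T1)]
\item $\pi\sigma$ arises from $\sigma$ by flipping coordinate $k_{\sigma^+}$, we have $\xi_{\sigma^+}(\sigma)=0$, and $k_{\sigma^-}\ne k_{\sigma^+}$;
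\item $g_r(\sigma)=0$ if $r\in\{\sigma^-,\sigma^+\}$, and $g_r(\sigma)\ge1$ otherwise;
\item $|\gamma_{r,i}|\le(\Lambda-1)/4$ for all $i$, and $\gamma_{r,i}=0$ if and only if $i=k_r$;
\item if two of the ratios $\gamma_{\sigma^+,i}/\gamma_{\sigma^-,i}$ with $i\notin\{k_{\sigma^-},k_{\sigma^+}\}$ coincide, then both equal $\Lambda$.
\end{enumerate}
\end{defn}

The set $\Sigma$ will be exponentially large and is never written down. With few rules, each rule has to ignore most of the data, and yet (T3) forbids it to have more than one zero coefficient. We reconcile the two by storing each bit in a pair of coordinates with sum $1$.

\begin{lem}\label{lem:track}
For every circuit $C$ with $M$ gates there are a track with $n=O(M)$ and $48M$ rules, and points $\sigma_b\in\Sigma$ indexed by the strings $b$, such that:
\begin{enumerate}[(a)]
\item $\pi^L\sigma_a=\sigma_{a^*}$ if and only if $L=6M\lambda$ for some $\lambda$ with $C^\lambda(a)=a^*$;
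\item for every coordinate $i$, each of its two bounds vanishes at some $\sigma\in\Sigma$ with $i\notin\{k_{\sigma^-},k_{\sigma^+}\}$.
\end{enumerate}
The number $\Lambda$, the rules with their functions, and each $\sigma_b$ with its two rules can be computed in polynomial time.
\end{lem}
\begin{proof}
Let $C$ act on $N\le3M$ bits. We use \emph{data coordinates} $z_{j,0},z_{j,1}$ for $j\in[N]$, and \emph{control coordinates} $h_q$ and $e_{q,\beta}$ for $q\in\Z/M\Z$ and $\beta\in\{0,1\}^3$. Thus $n=2N+9M$.

\emph{The walk.} For a string $b$, let $\sigma(q,b,0)$ have its ones exactly at $h_q$ and at $z_{j,b(j)}$ for $j\in[N]$. Let $\beta$ be the restriction of $b$ to the three bits of $G_q$, let $j^*$ be the target of $G_q$, and let $b'=G_q(b)$. Starting at $\sigma(q,b,0)$, flip in order the coordinates
\[
e_{q,\beta},\quad h_q,\quad z_{j^*,b(j^*)},\quad h_{q+1},\quad z_{j^*,b'(j^*)},\quad e_{q,\beta},
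\]
and let $\sigma(q,b,\ell)$ be the point reached after $\ell$ flips. Then $\sigma(q,b,6)=\sigma(q+1,b',0)$. With $e=e_{q,\beta}$, the seven points look as follows.
\[
\begin{array}{c|ccccccc}
\ell&0&1&2&3&4&5&6\\\hline
\text{control coordinates equal to }1&h_q&h_q,e&e&e&e,h_{q+1}&e,h_{q+1}&h_{q+1}\\
z_{j^*,0}+z_{j^*,1}&1&1&1&0&0&1&1
\end{array}
\]
Let $\Sigma$ be the set of all points $\sigma(q,b,\ell)$ with $0\le\ell\le5$. Such a point determines $(q,b,\ell)$. This is clear for $\ell=0$. Otherwise, the nonzero $e$-coordinate gives $q$ and $\beta$, the table gives $\ell$, and the remaining pairs give the rest of $b$. Since the gates are bijections, $\pi\sigma(q,b,\ell)=\sigma(q,b,\ell+1)$ defines a permutation of $\Sigma$. With $\sigma_b=\sigma(0,b,0)$ we get (a).

The rules are the triples $r=(q,\beta,\ell)$ with $0\le\ell\le5$, and this is the outgoing rule of $\sigma(q,b,\ell)$. It determines the flipped coordinate $k_r$ and the direction of the flip, hence $\xi_r$. Consecutive flips use different coordinates, so (T1) holds. For (b), use the points with $\ell=0$ if $i$ is an $h$- or $z$-coordinate, and the points with $\ell=2$ if it is an $e$-coordinate.

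Let $V_q$ consist of all control coordinates and the six data coordinates of the bits of $G_q$. The restriction of $\sigma(q,b,\ell)$ to $V_q$ depends only on $(q,\beta,\ell)$. Conversely, we have:
\begin{quote}
$(*)$ If $\sigma\in\Sigma$ agrees with $\sigma(q,b,\ell)$ on $V_q$, where $0\le\ell\le6$, then $\sigma=\sigma(q,\tilde b,\ell)$ for a string $\tilde b$ that agrees with $b$ on the bits of $G_q$.
\end{quote}
For $\ell\le5$ this follows from the decoding above. For $\ell=6$ we use in addition that $G_q$ permutes the assignments of its own three bits.

\emph{The functions.} Let $u_1<\dots<u_n$ be the first $n$ odd primes, and let $\Lambda$ be the least power of two exceeding $4u_n^2$. Fix a rule $r=(q,\beta,\ell)$. For $i\in V_q$, let $p_i$ be the bound of coordinate $i$ that vanishes at the points with outgoing rule $r$. For a bit $j$ not occurring in $G_q$, let $\nu(j,q)\in[M]$ be the least $\nu\ge1$ such that $j$ occurs in $G_{q+\nu}$. Put $\kappa=1$ if $\ell$ is even and $\kappa=2$ if $\ell$ is odd, and define
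\[
g_r=\sum_{i\in V_q\setminus\{k_r\}}u_i^{\kappa}\,p_i\;+\sum_{j\text{ not in }G_q}\Lambda^{\ell-6\nu(j,q)}\,(1-z_{j,0}-z_{j,1}).
\]
The exponents of $\Lambda$ lie between $-6M$ and $-1$. So (T3) holds, and all coefficients have polynomial size.

Both sums are nonnegative on $\Sigma$, and the first is an integer there. The first sum vanishes at $\sigma$ if and only if $\sigma$ agrees on $V_q$ with the start or the end of a step with rule $r$. By $(*)$, this means that $r\in\{\sigma^-,\sigma^+\}$. In that case each pair outside $G_q$ has sum $1$, so the second sum vanishes too. This proves (T2).

For (T4), consider two consecutive rules and a coordinate $i$ flipped by neither. If $i$ appears in the second sum for both rules, then the exponent $\ell-6\nu(j,q)$ grows by exactly one, also when passing from one gate to the next. The ratio is then $\Lambda$. Otherwise, since $\kappa$ alternates, the ratio is, up to sign, a power of two times a nonzero power of $u_i$. By unique factorization it differs from the ratio of every other coordinate.
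\end{proof}

\paragraph{Part III: Confining the pivots to a track}
Fix a track. Let $\Gamma$ be a positive common denominator of all the $\gamma_{r,i}$, and put $\eps=1/(8\Lambda^3\Gamma^2)$. In Lemma~\ref{lem:track} we may take $\Gamma=\Lambda^{6M}$. The \emph{system of the track}, denoted $\cF$, consists of the $2n$ bounds and the functions
\[
f_r=g_r+\eps\big((\Lambda-1)\xi_r-\Lambda\big),\qquad r\text{ a rule}.
\]
Let $Q\subseteq[0,1]^n$ be the polytope on which all members of $\cF$ are nonnegative.

Fix $\sigma\in\Sigma$. We write $p_1,\dots,p_n$ for the bounds vanishing at $\sigma$, and abbreviate $f^\pm=f_{\sigma^\pm}$, $k=k_{\sigma^-}$ and $k'=k_{\sigma^+}$. Define
\[
\cL_\sigma=\{p_1,\dots,p_n,f^-,f^+\},\qquad U_\sigma=\Big\{\vx:\|\vx-\sigma\|_1\le\frac1{\Lambda-1}\Big\}.
\]
The balls $U_\sigma$ have radius at most $1/4$, so they are pairwise disjoint. Three subsets of $\cL_\sigma$ play a special role:
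\[
B_\sigma=\cL_\sigma\setminus\{f^+\},\qquad E_\sigma=\cL_\sigma\setminus\{p_{k'},f^-\},\qquad S_\sigma=\cL_\sigma\setminus\{p_k,p_{k'}\}.
\]
The next lemma is the key step. It says that $E_\sigma$ is the only way out of $U_\sigma$.

\begin{lem}\label{lem:local}
For every $\sigma\in\Sigma$ the following hold.
\begin{enumerate}[(a)]
\item Every member of $\cF\setminus\cL_\sigma$ is positive on $U_\sigma$.
\item $E_\sigma$ is regular, $E_\sigma\subseteq\cL_{\pi\sigma}$, and $\vx_{E_\sigma}=\sigma+\frac{\Lambda}{\Lambda-1}(\pi\sigma-\sigma)\in U_{\pi\sigma}$.
\item Every other set $F\subseteq\cL_\sigma$ of $n$ members with linearly independent homogenizations is regular, and $\vx_F\in U_\sigma$.
\item $S_\sigma$ is regular, and every member of $\cF\setminus S_\sigma$ is positive at the point $\vs_\sigma:=\vx_{S_\sigma}\in U_\sigma$. In particular, $\vs_\sigma$ is a vertex of $Q$.
\end{enumerate}
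\end{lem}
\begin{proof}
(a) On $U_\sigma$ we have $1-p_i\ge3/4$. If $r\notin\{\sigma^-,\sigma^+\}$, then (T2) and (T3) give $g_r\ge3/4$ on $U_\sigma$. Also $(\Lambda-1)\xi_r\ge-1$ there, so $f_r\ge3/4-\eps(\Lambda+1)>0$.

For the other parts, use (T2) to write $g_{\sigma^\pm}=\sum_i\alpha_i^\pm p_i$. Put $\eta=\eps(\Lambda-1)<1$. Since $\xi_{\sigma^-}=1-p_k$ and $\xi_{\sigma^+}=p_{k'}$, we have the identities
\begin{equation}\label{eq:rows}
\begin{aligned}
\sum_{i\ne k}\alpha_i^-p_i-\eta\,p_k-f^-&=\eps,\\
\sum_{i\ne k'}\alpha_i^+p_i+\eta\,p_{k'}-f^+&=\eps\Lambda.
\end{aligned}
\end{equation}
Regard \eqref{eq:rows} as two equations in $n+2$ unknowns. Its solutions correspond bijectively to the points $\vx\in\R^n$, and $\|\vx-\sigma\|_1=\sum_i|p_i|$. If $F$ is obtained from $\cL_\sigma$ by omitting two members, then the common zeros of $F$ are the solutions supported on these two members.

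Replace $\eta$ by $0$ for a moment. By (T3), no column of \eqref{eq:rows} is zero. The columns of $p_{k'}$ and $f^-$ are multiples of $(1,0)$, and those of $p_k$ and $f^+$ are multiples of $(0,1)$. Every other column has two nonzero entries, whose ratio is the one in (T4). So there are just three cases in which the two omitted members have parallel columns. We treat these first, with the true value of $\eta$.
\begin{itemize}
\item The omitted members are $p_{k'}$ and $f^-$, so $F=E_\sigma$. The unique solution has $p_{k'}=\Lambda/(\Lambda-1)$. Moreover, the $p_i$ with $i\ne k'$ vanish at $\pi\sigma$, and $\sigma^+=(\pi\sigma)^-$. This proves (b).
\item They are $p_k$ and $f^+$. The unique solution has $p_k=-1/(\Lambda-1)$, so $\vx_F\in U_\sigma$.
\item They are two bounds whose columns are multiples of $(1,\Lambda)$. The right-hand side is such a multiple too, so the common zeros of $F$ form a line. The homogenizations of $F$ then vanish on a plane, and are linearly dependent.
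\end{itemize}
In all other cases, the $2\times2$ determinant for $\eta=0$ is a nonzero integer multiple of $\Gamma^{-2}$. All entries have absolute value at most $\Lambda$, and $\eta$ occurs in at most two of them. So the true determinant has absolute value at least $\Gamma^{-2}-2\eta\Lambda\ge\Gamma^{-2}/2$. Thus $F$ is regular, and by Cramer's rule each of the two unknowns has absolute value at most $2\eps\Lambda^2\cdot2\Gamma^2=1/(2\Lambda)$. Hence $\vx_F\in U_\sigma$, which proves (c).

The set $S_\sigma$ falls under this last case. The numbers $\alpha^-_{k'}=g_{\sigma^-}(\pi\sigma)$ and $\alpha^+_k=g_{\sigma^+}(\pi^{-1}\sigma)$ are nonzero by (T3), so they are at least $1$ by (T2). Solving \eqref{eq:rows} at $\vs_\sigma$ gives
\[
p_k=\eps\,\frac{\Lambda\alpha^-_{k'}-\eta}{\alpha^-_{k'}\alpha^+_k+\eta^2}>0,\qquad
p_{k'}=\eps\,\frac{\alpha^+_k+\Lambda\eta}{\alpha^-_{k'}\alpha^+_k+\eta^2}>0.
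\]
Together with (a), this proves (d).
\end{proof}

Since $f^-(\sigma)=-\eps\ne0$, the set $B_\sigma$ is a basis at the origin of any LP built on $\cF$. We can now describe where the pivots may go from there.

\begin{prop}\label{prop:confine}
Consider an LP built on the system of a track, and let $\sigma,\tau\in\Sigma$.
\begin{enumerate}[(a)]
\item A basis obtained from $B_\sigma$ by $j$ degenerate Simplex pivots is contained in $\cL_{\pi^i\sigma}$ for some $0\le i\le j$. Each of its improving pivot-directions $(\vx,1)$ has $\vx\in U_{\pi^i\sigma}\cup U_{\pi^{i+1}\sigma}$.
\item Two degenerate Simplex pivots lead from $B_\sigma$ to $B_{\pi\sigma}$. The intermediate basis contains $S_\sigma$, and $(\vs_\sigma,1)$ is available there.
\item $\dist(B_\sigma,(\vs_\tau,1))$ is finite if and only if $\tau=\pi^L\sigma$ for some $L\ge0$. For the least such $L$, it lies between $L-1$ and $2L+1$.
\end{enumerate}
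\end{prop}
\begin{proof}
(a) Let $B\subseteq\cL_{\sigma'}$ be a basis, and let $(\vx_F,1)$ with $F\subseteq B$ be an improving pivot-direction. By Lemma~\ref{lem:local}(b) and (c), there is $\sigma''\in\{\sigma',\pi\sigma'\}$ with $F\subseteq\cL_{\sigma''}$ and $\vx_F\in U_{\sigma''}$. An entering member is negative at $\vx_F$, so it belongs to $\cL_{\sigma''}$ by Lemma~\ref{lem:local}(a). The next basis is therefore contained in $\cL_{\sigma''}$, and the claim follows by induction.

(b) We use Lemma~\ref{lem:apex} and \eqref{eq:rows}. At the common zero of $B_\sigma\setminus\{p_{k'}\}$ we have $p_{k'}=\eps/\alpha^-_{k'}>0$ and $f^+=\eta\eps/\alpha^-_{k'}-\eps\Lambda<0$. So we may release $p_{k'}$ and let $f^+$ enter. The new basis is $S_\sigma\cup\{p_k\}$, and $(\vs_\sigma,1)$ is available because $p_k(\vs_\sigma)>0$. This basis also equals $E_\sigma\cup\{f^-\}$. At $\vx_{E_\sigma}$ we have $f^-=\alpha^-_{k'}\Lambda/(\Lambda-1)-\eps>0$ and $1-p_{k'}<0$. So we may release $f^-$ and let $1-p_{k'}$ enter, which gives $B_{\pi\sigma}$.

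(c) If $(\vs_\tau,1)$ is available after $j$ pivots, then (a) and the disjointness of the balls give $\tau=\pi^i\sigma$ for some $0\le i\le j+1$. Conversely, if $\tau=\pi^L\sigma$, then by (b) we reach $B_\tau$ with $2L$ pivots, and one more pivot makes $(\vs_\tau,1)$ available.
\end{proof}

The theorem now follows by putting the three parts together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A sequence of pivots can be guessed and checked while storing only the current basis. So \textsc{Edge Reachability} is in NPSPACE, which equals PSPACE \cite{Sav70}.

Given a circuit $C$ with $M$ gates and strings $a,a^*$, take the track of Lemma~\ref{lem:track} and its system $\cF$. Put $\sigma=\sigma_a$, $\tau=\sigma_{a^*}$ and $\rho=\sum_{f\in S_\tau}f$. Then $\rho\ge0$ on $Q$, with equality only at $\vs_\tau$. Consider the LP
\begin{equation}\label{eq:mainlp}
\max\{t:\ \hat f(\vx,t)\ge0\ \ (f\in\cF),\ \ t+\hat\rho(\vx,t)\le1\}
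\end{equation}
with $B=B_\sigma$ and $\vs=(\vs_\tau,1)$. It has $O(M)$ variables and inequalities, and is computable in polynomial time. By Lemma~\ref{lem:track}(a) and Proposition~\ref{prop:confine}(c), $\dist(B,\vs)$ is finite if and only if $\lambda=\lambda(C,a,a^*)$ is finite, and it is at least $6M\lambda-1$. Both (a) and (b) now follow from Lemma~\ref{lem:circuits}.

It remains to check that the feasible region $P$ is a polytope with the three properties. The inequalities $0\le\vx(i)\le t$ show that the homogeneous constraints define the cone over $Q\times\{1\}$. So $P$ is a pyramid with apex at the origin, and its other vertices are $(\vx,1)/(1+\rho(\vx))$ for the vertices $\vx$ of $Q$. This gives (ii), with $\vv$ the coefficient vector of $t+\hat\rho$.

Every member of $\cF$ belongs to some $S_{\sigma'}$. For the bounds this is Lemma~\ref{lem:track}(b), and each rule is the outgoing rule of some point. By Lemma~\ref{lem:local}(d), near $\vs_{\sigma'}$ the polytope $Q$ is a simplicial cone, and the only tight members are the $n$ members of $S_{\sigma'}$. So $Q$ is full-dimensional and no member is redundant. The last inequality of \eqref{eq:mainlp} is needed for boundedness. This gives (i).

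Finally, consider the finitely many bases contained in some $\cL_{\sigma'}$. By Lemmas~\ref{lem:apex} and~\ref{lem:local}, all their pivot-directions have $t\ne0$. A sufficiently small change of the objective therefore does not alter which of these directions are improving. By Proposition~\ref{prop:confine}(a), it does not alter the possible sequences of degenerate Simplex pivots from $B$ either. The optimum and the shadow edge are unique, so they too are stable under small changes. This gives (iii).
\end{proof}

\subsection{The cost of avoiding the edge}

In \eqref{eq:mainlp} one may of course leave the origin along another edge. We now make this expensive in terms of non-degenerate pivots. Lengthening paths by repeated truncation is a known device; see \cite{FT94,BS26}.

We keep the notation of the last proof. By Lemma~\ref{lem:local}(d), a ratio test along the $n$ edges of $Q$ at $\vs_\tau$ yields a rational $\delta\in(0,1]$ of polynomial size with
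\begin{equation}\label{eq:delta}
\{\vx: f(\vx)\ge0\ \ (f\in S_\tau),\ \ \rho(\vx)\le\delta\}\subseteq Q.
\end{equation}
In particular, $\rho\ge\delta$ at every vertex of $Q$ other than $\vs_\tau$.

\begin{cor}\label{cor:tradeoff}
For infinitely many $m$, there are an LP with $m$ inequalities and a basis $B$ with the following property. The Simplex method can get from $B$ to the optimum with a single non-degenerate pivot, but every run that gets there with at most $m/2$ non-degenerate pivots makes $2^{\Omega(m)}$ degenerate ones.

Moreover, it is PSPACE-hard to distinguish instances in which one non-degenerate pivot suffices from instances that need more than $m/2$.
\end{cor}
\begin{proof}
Let $J=|\cF|$ and $\theta=\delta/(3J^2)$. Replace the last inequality of \eqref{eq:mainlp} by the \emph{caps}
\[
t+i\hat\rho\le1+\theta\binom i2,\qquad i\in[J].
\]
The LP is still built on $\cF$, and $m=2J$. Its unique optimum is $(\vs_\tau,1)$, where only cap $1$ is tight.

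Suppose that cap $i$ is tight at a feasible point. Comparing it with the neighboring caps gives $\hat\rho\ge\theta(i-1)$, and also $\hat\rho\le\theta i$ if $i<J$. So two caps that are tight at the same point have consecutive indices. If $i<J$, we further get $t\ge1-\theta J^2\ge2/3$, and hence $\hat\rho/t<\delta$. Therefore only cap $J$ is tight at the non-optimal neighbors of the origin.

An edge that misses the origin lies in the hyperplane of a cap, as all other inequalities are homogeneous. Along a monotone path from a non-optimal neighbor of the origin to the optimum, the index of this cap starts at $J$, ends at $1$, and changes by at most one from each edge to the next. Such a path has at least $J$ edges. Hence a run with at most $m/2$ non-degenerate pivots must leave the origin along $(\vs_\tau,1)$. Both claims now follow as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Reaching the steepest edge in 0/1-LPs}\label{sec:01}

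In a 0/1-LP whose description includes $\bm0\le\vx\le\bm1$, the variable bounds that are tight at a vertex form its \emph{coordinate basis}. From this basis the steepest edge is at most $d-1$ Simplex pivots away \cite{BKS26}. The pivot rule of \cite{BKS26} first moves to the coordinate basis by exchanges that need not be improving. One could try to skip this step whenever the steepest edge is reachable anyway. We show that this condition is PSPACE-complete to test, and that even when it holds the shortcut can cost exponentially many pivots.

\begin{thm}\label{thm:01}
Statements (a) and (b) of Theorem~\ref{thm:main} hold for 0/1-LPs whose description includes $\bm0\le\vx\le\bm1$, with $\vs$ the unique steepest edge at $\vx^B$. The feasible region can be taken to be a pyramid over the product of a simplex and a segment.
\end{thm}

We add two variables to the system of a track. The variable $w$ switches on an inequality that shrinks $Q$ to the simplex in \eqref{eq:delta}, which makes most of the track redundant. The variable $y$ acts as a lock. The target edge has $y=1$, and $y$ can leave $0$ only at the end of the computation, before $w$ has been raised.

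\begin{proof}
\emph{The system.} Let $\cF,\sigma,\tau,\rho,\delta$ be as in Section~\ref{sec:main}, and let $\mu$ be the sum of the $n$ bounds vanishing at $\tau$. Then
\begin{equation}\label{eq:mu}
0\le\mu(\vs_\tau)\le1/4,\qquad\text{and}\qquad\mu\ge3/4\ \text{ on }U_{\sigma'}\text{ for all }\sigma'\in\Sigma\setminus\{\tau\}.
\end{equation}
Consider the auxiliary system $\cG=\cF\cup\{-\omega,\ \delta-\rho(\vx)+\omega\}$ in the variables $(\vx,\omega)$. By Cramer's rule we can compute a number $R\ge1$ of polynomial size that bounds $|\omega|$, $|\rho|$ and $|\mu|$ at the common zero of every regular subset of $\cG$. In particular $|\rho(\vx_F)|\le R$ for all regular $F\subseteq\cF$, since $F\cup\{-\omega\}$ is regular. Put $K=6R+4$. Let $\cF'$ be the system in the variables $(\vx,w,y)$ that consists of $\cF$ and
\begin{gather*}
w,\qquad w-1,\qquad y,\qquad 1-y,\\
H=\delta-\rho(\vx)+K(1-w),\qquad Z=y-2+3\mu(\vx)+Kw.
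\end{gather*}
We take the LP built on $\cF'$ with the single further inequality $t\le1$. The initial basis is $B=B_\sigma\cup\{w,y\}$. The target direction $\vs$ has $\vx=\vs_\tau$ and $w=y=t=1$.

\emph{The polytope.} Suppose that the members of $S_\tau\cup\{w-1,H,y,1-y\}$ are nonnegative at a point. Then $\rho(\vx)\le\delta$, so $\vx\in Q$ by \eqref{eq:delta}. Also $w\ge0$ and $Z\ge K-2>0$. So all other members of $\cF'$ are redundant. Pass to the linear coordinates
\[
X_f=\hat f/\delta\ \ (f\in S_\tau),\qquad X_0=K(w-t)/\delta,\qquad Y=t-y,\qquad t,
\]
which has no effect on bases or pivots. The feasible region becomes
\[
\Big\{(X,Y,t):\ X\ge0,\ \ X_0+\sum_{f\in S_\tau}X_f\le t,\ \ 0\le Y\le t\le1\Big\}.
\]
This is a 0/1 polytope of the stated type, with apex at the origin. The direction $\vs$ becomes $(0,0,1)$. Every other edge-direction at the origin, scaled to $t=1$, has $1$-norm at least $2$. So $\vs$ is the unique steepest edge. We may add all missing $0/1$ bounds in these coordinates. The only new one that is tight at the origin is $t\ge0$, and it never blocks an improving direction.

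Let $L\in\{0,1,\dots\}\cup\{\infty\}$ be least with $\pi^L\sigma=\tau$. We claim that
\begin{equation}\label{eq:claim}
L\le\dist(B,\vs)\le2L+4.
\end{equation}
By Lemmas~\ref{lem:circuits} and~\ref{lem:track}, this implies the theorem. We prove it in the coordinates $(\vx,w,y)$, using Lemma~\ref{lem:apex}.

\emph{The upper bound.} Let $L<\infty$. Keep $w$ and $y$ in the basis and perform the $2L+1$ pivots of Proposition~\ref{prop:confine}. Now $S_\tau\cup\{w,y\}$ gives an improving pivot-direction, with point $(\vs_\tau,0,0)$. Write $\mu^*=\mu(\vs_\tau)\in[0,1/4]$. Three more pivots suffice.
\begin{enumerate}
\item Since $Z=3\mu^*-2<0$, the member $Z$ can enter. Releasing $y$ gives the point $(\vs_\tau,0,2-3\mu^*)$, where $y>1$.
\item So $1-y$ can enter. Releasing $w$ gives the point $(\vs_\tau,(1-3\mu^*)/K,1)$, where $0<w<1$.
\item So $w-1$ can enter. Releasing $Z$ gives the point $(\vs_\tau,1,1)$, where $Z>0$. Thus $\vs$ is available.
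\end{enumerate}

\emph{The lower bound.} Let $B=B_0,\dots,B_T$ be a sequence of degenerate Simplex pivots with $\vs$ available at $B_T$. Let $F_j\subseteq B_j$ be the regular set of the direction used at $B_j$, where the direction used at $B_T$ is $\vs$. The member that enters after $F_j$ is negative at the common zero of $F_j$. Releasing it again is not improving, so it belongs to $F_{j+1}$.

The only members that involve the variable $y$ are $y$, $1-y$ and $Z$, and each regular set contains one of them. The member $1-y$ cannot enter while $y=0$. So, as long as $Z$ has not entered, every $F_j$ contains $y$ and neither of the other two. Since $y=1$ at the target, $Z$ must enter. Let $j^*<T$ be the first index such that $Z$ enters after $F_{j^*}$.

We show that $w\in F_j$ for all $j\le j^*$. Suppose that $w\notin F_j$ for some $j\le j^*$. Under the substitution $\omega=K(1-w)$, the set $F_j\setminus\{y\}$ is a regular subset of $\cG$, up to positive scaling. At the common zero of $F_j$ we thus have
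\[
w\ge1-R/K\ge1/2\qquad\text{and}\qquad Z\ge-2-3R+K/2=0.
\]
So neither $Z$ nor $w$ can enter. Hence $j<j^*$ and $w\notin F_{j+1}$. Repeating this until the index $j^*$ is reached gives a contradiction.

Consequently $w-1\notin F_j$ for $j\le j^*$, because $w$ and $w-1$ have no common zero. Also $H\ge\delta-R+K>0$ at every point $(\vx_F,0,0)$ with $F\subseteq\cF$ regular. By induction, only members of $\cF$ enter in the first $j^*$ pivots. Deleting $w$ and $y$ from $B_0,\dots,B_{j^*}$ therefore leaves a sequence of degenerate Simplex pivots for $\cF$ that starts at $B_\sigma$. Its last basis has an improving pivot-direction $(\vx,1)$ with $Z(\vx,0,0)<0$, that is, with $\mu(\vx)<2/3$. By Proposition~\ref{prop:confine}(a) and \eqref{eq:mu}, we have $\tau=\pi^i\sigma$ for some $0\le i\le j^*+1\le T$. This proves \eqref{eq:claim}.
\end{proof}

We close with the limits of these results. They concern a prescribed edge, or a limited number of non-degenerate pivots, and give no exponential lower bound for solving an LP by unrestricted Simplex pivots. For 0/1-LPs such a bound is ruled out by \cite{San26}. The instances of Theorem~\ref{thm:01} have redundant inequalities, like the example in \cite{BKS26}, and their objective is constant on the base of the pyramid. We do not know whether properties (i) and (iii) of Theorem~\ref{thm:main} can be achieved on 0/1 polytopes. Finally, our coefficients have polynomial encoding length but exponential range. It would be interesting to know whether reachable edges are always polynomially close when the constraint matrix is totally unimodular.

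\medskip
\noindent\textbf{AI Use Declaration:} This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}

\bibitem{APR14} I.~Adler, C.~Papadimitriou, A.~Rubinstein, On simplex pivoting rules and complexity theory, in: Proceedings of IPCO, 2014. arXiv:1404.3320.

\bibitem{Ben73} C.~H.~Bennett, Logical reversibility of computation, IBM Journal of Research and Development 17 (1973) 525--532.

\bibitem{BDKS25} A.~E.~Black, J.~A.~De~Loera, S.~Kafer, L.~Sanit\`a, On the Simplex method for 0/1-polytopes, Mathematics of Operations Research 50 (2025) 1398--1420.

\bibitem{BKS26} A.~E.~Black, S.~Kafer, L.~Sanit\`a, Escaping degeneracy by following shadow edges, arXiv:2610.12130 (2026).

\bibitem{BS26} A.~E.~Black, R.~Steiner, Finding short paths on simple polytopes, arXiv:2603.05482 (2026).

\bibitem{CS22} J.~Cardinal, R.~Steiner, Inapproximability of shortest paths on perfect matching polytopes, arXiv:2210.14608 (2022).

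\bibitem{Dan51} G.~B.~Dantzig, Maximization of a linear function of variables subject to linear inequalities, in: Activity Analysis of Production and Allocation, Wiley, 1951, pp.~339--347.

\bibitem{DKS22} J.~A.~De~Loera, S.~Kafer, L.~Sanit\`a, Pivot rules for circuit-augmentation algorithms in linear optimization, SIAM Journal on Optimization 32 (2022) 2156--2179.

\bibitem{DS19} Y.~Disser, M.~Skutella, The simplex algorithm is NP-mighty, ACM Transactions on Algorithms 15 (2019).

\bibitem{Epp23} D.~Eppstein, The complexity of iterated reversible computation, TheoretiCS 2 (2023), Article 10.

\bibitem{FS15} J.~Fearnley, R.~Savani, The complexity of the simplex method, in: Proceedings of STOC, 2015. arXiv:1404.0605.

\bibitem{FT94} A.~M.~Frieze, S.-H.~Teng, On the complexity of computing the diameter of a polytope, Computational Complexity 4 (1994) 207--219.

\bibitem{FT00} K.~Fukuda, T.~Terlaky, On the existence of a short admissible pivot sequence for feasibility and linear optimization problems, Pure Mathematics and Applications 10 (2000) 431--447.

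\bibitem{KS24} K.~Kukharenko, L.~Sanit\`a, On the number of degenerate simplex pivots, in: Proceedings of IPCO, 2024, pp.~252--264.

\bibitem{LMT00} K.-J.~Lange, P.~McKenzie, A.~Tapp, Reversible space equals deterministic space, Journal of Computer and System Sciences 60 (2000) 354--367.

\bibitem{Meg86} N.~Megiddo, A note on degeneracy in linear programming, Mathematical Programming 35 (1986) 365--367.

\bibitem{San26} L.~Sanit\`a, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830 (2026).

\bibitem{Sav70} W.~J.~Savitch, Relationships between nondeterministic and deterministic tape complexities, Journal of Computer and System Sciences 4 (1970) 177--192.

\bibitem{Tof80} T.~Toffoli, Reversible computing, in: Proceedings of ICALP, 1980, pp.~632--644.

\end{thebibliography}

\end{document}
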